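\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{{\bf R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Aiming without projections: a descent lemma for SGD\\ on nonsmooth tame losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training losses of ReLU networks are neither smooth nor weakly convex, and the subgradient method need not decrease them. We show that on every Lipschitz semialgebraic or subanalytic loss, it is a descent method up to an error proportional to the stepsize $\eta$. Over any stretch of iterations the loss rises by at most $O(\eta)$, times a squared logarithm if the gradients are sampled, and it falls whenever the iterates travel quickly. For ReLU regression the constant depends only on the architecture and the sample size. Two rates follow for unmodified SGD. It finds $(\delta,\varepsilon)$-Goldstein stationary points in $\tilde O(\delta^{-1}\varepsilon^{-3})$ iterations, and its loss approaches the critical values at the rate $\tilde O(1/\sqrt T)$ familiar from convex optimization. Neither exponent depends on the dimension or on the singularities of the loss. The proof replaces the direction towards the minimizers in the aiming condition by Lipschitz vector fields, whose existence follows from tameness alone.
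\end{abstract}

\section{Introduction}
Most rates for stochastic gradient descent (SGD) on nonconvex problems come from the descent lemma, which requires a Lipschitz gradient. Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{aim} showed that one can do better by ignoring the one-step change in the loss $\cL$. They assumed that gradients point towards the set of minimizers $S$:
\begin{equation}\label{eq:aim}
\langle\nabla\cL(w),w-\proj_S(w)\rangle\ge\theta\cdot\cL(w).\tag{Aiming}
\end{equation}
Progress is then measured by $\dist^2(w,S)$, and the error made in one step is its squared length, whatever the curvature of $\cL$. They verified \eqref{eq:aim} near smooth minimizers with quadratic growth and for very wide networks with smooth activations.

An argument that is blind to curvature should be most useful when the curvature is infinite, as it is for ReLU networks of ordinary width. Such losses need not satisfy \eqref{eq:aim}. Their main regularity property is \emph{tameness}: they are semialgebraic or subanalytic. Tameness guarantees that limit points of SGD are critical \cite{ddkl}, but the proof passes to a differential inclusion and gives no rate. This paper shows that the aiming mechanism survives in this generality.

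\begin{quote}
On most thin slabs between two of its level sets, a tame loss satisfies an aiming condition relative to some Lipschitz vector field. These fields force SGD to obey a descent lemma, and hence to converge with the same exponents as in the smooth and convex theories.
\end{quote}

\subsection{Outline of main results.}
Consider the iteration $w_{t+1}=w_t-\eta g_t$, where $g_t$ is a sampled subgradient, or an output of backpropagation, of norm at most $G$. Given a horizon $T$ and a failure probability $p\in(0,1)$, define the \emph{noise level}
\begin{equation}\label{eq:nu}
\nu\triangleq\eta G^2\Lambda,\qquad\text{where}\qquad
\Lambda\triangleq\begin{cases}1&\text{for the deterministic method,}\\ \log^2(eT/p)&\text{for sampled gradients.}\end{cases}
\end{equation}

\begin{theorem}[Informal]
For each tame class of losses there is a constant $C$ such that, with probability at least $1-p$,
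$$\cL(w_t)+\frac{\|w_t-w_s\|^2}{C\eta(t-s)}\le\cL(w_s)+C\nu\qquad\forall\, s<t\le T.$$
\end{theorem}

With $C=1$ and $\nu=0$, this is the energy inequality of gradient flow. A single step can already raise the loss $G|w|$ by $\eta G^2$. The content of the theorem is that such errors \emph{do not accumulate}, however many kinks the iterates cross and however long they run.

\begin{theorem}[Informal]
Suppose that the iterates stay in a ball. With a stepsize of order $\delta\varepsilon/(G^2\Lambda)$, all but $O(\Lambda\delta^{-1}\varepsilon^{-3})$ of them are $(\delta,\varepsilon)$-Goldstein stationary. Moreover, for any stepsize, the finite set $\cV$ of critical values of $\cL$ satisfies
$$\frac1T\sum_{t<T}\dist(\cL(w_t),\cV)=O\left(\frac1{\eta T}+\nu\right).$$
\end{theorem}

For a convex loss, $\cV$ consists of the minimal value, and the last display is the classical guarantee for the subgradient method. Section~\ref{sec:nn} also gives a consequence for the interpolation regime of \cite{aim}, with a stepsize that does not depend on any condition number.

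Our constants are not explicit, and they depend on the dimension. Some such dependence is to be expected, since no deterministic method finds Goldstein stationary points at a dimension-free rate \cite{jklsz}. Critical points also cannot be replaced by local minimizers in general \cite{li}.

\subsection{Comparison to existing work.}
Table~\ref{tab} summarizes the closest results. For weakly convex losses, the Moreau envelope serves as a Lyapunov function and gives the complexity $O(\varepsilon^{-4})$ \cite{dd}. ReLU networks fall outside this class. For general Lipschitz losses, Goldstein stationary points \cite{goldstein} can be found with $\tilde O(\delta^{-1}\varepsilon^{-3})$ exact \cite{zhang} or sampled \cite{cmo} gradients. These bounds are dimension-free, but they concern methods designed for the purpose, which evaluate gradients at random points along each step. We obtain the same exponents for SGD itself.

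On tame losses, asymptotic guarantees for the unmodified method appear in \cite{ddkl,bp} for vanishing stepsizes and in \cite{bhs,jl} for small constant ones. Lai and Song \cite{ls} bounded the diameter of subgradient sequences and deduced convergence for stepsizes of order $1/t$. The closest work is that of Chzhen and Schechtman \cite{cs}, who proved rates for the deterministic method on the same class of losses as ours. They measure stationarity by Riemannian gradients on nearby strata, and their exponents depend on the stratification. Our exponents are universal, and our results cover sampled gradients.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference&Loss&Unmodified?&Sampled?&Guarantee\\\hline
\cite{aim}&smooth, aiming, quadratic growth&Yes&Yes&linear, under interpolation\\\hline
\cite{dd}&weakly convex&Yes&Yes&$\varepsilon^{-4}$\\\hline
\cite{cmo}&Lipschitz&No&Yes&$\delta^{-1}\varepsilon^{-3}$\\\hline
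\cite{ddkl,bp}&tame&Yes&Yes&asymptotic\\\hline
\cite{cs}&tame&Yes&No&exponent depends on strata\\\hline
{\bf This work}&tame&Yes&Yes&$\delta^{-1}\varepsilon^{-3}$; \ $T^{-1/2}$ in value\\\hline
\end{tabular}
\caption{Guarantees for subgradient-type methods, omitting logarithms. The measures of stationarity differ between rows.}\label{tab}
\end{table}

The papers \cite{ls,cs} rely on Lipschitz stratifications and related cell decompositions. The idea of controlling a tame set by Lipschitz vector fields comes from that theory \cite{most,nv}. We construct our fields differently, from the selection theorem of Fefferman and Shvartsman \cite{fs}. Our bound on the displacement of the iterates is a nonlinear relative of an inequality for products of projections studied by Kirchheim, Kopeck\'a and M\"uller \cite{kkm}. Its proof uses the successive refinement familiar from Young's integral \cite{young}.

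\section{Main results}
Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps \emph{definable}. The reader may take this word to mean semialgebraic or globally subanalytic. Appendix~\ref{sec:tools} lists the facts we use.

\begin{assumption}[Running assumptions]\label{ass}
{\rm The following hold for some $G>0$ and some set $\cW$.
\begin{enumerate}
\item {\bf (Tameness)} The set $U\subset\R^d$ is a closed ball, $\cL\colon U\to\R$ is Lipschitz, and $\partial\cL\colon U\rightrightarrows\R^d$ has nonempty convex values and a compact graph. The triple $(U,\cL,\partial\cL)$ belongs to a fixed definable family of such triples, called the \emph{model class}.
\item {\bf (Chain rule)} For each member of the class and each definable curve $y\colon(0,1)\to U$, all but finitely many $\alpha$ satisfy $(\cL\circ y)'(\alpha)=\langle v,y'(\alpha)\rangle$ for every $v\in\partial\cL(y(\alpha))$.
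\item {\bf (Unbiasedness)} The distribution $\mathcal P$ has finite support, and $\bar g(w)\triangleq\EE_{z\sim\mathcal P}\,g(w,z)$ lies in $\partial\cL(w)$ for all $w\in U$.
\item {\bf (Bounded gradients)} On the set $\cW\subset U$, the loss is $G$-Lipschitz and $\|g(\cdot,z)\|\le G$ for all $z$.
\end{enumerate}}
\end{assumption}

The chain rule holds for the Clarke subdifferential of any locally Lipschitz definable function \cite{ddkl}, and for definable conservative fields, which model backpropagation \cite{bp}. Starting from a fixed $w_0\in U$, we run
\begin{equation}\tag{SGD}
w_{t+1}=w_t-\eta\, g(w_t,z_t),\qquad z_t\sim\mathcal P\ \text{independent},
\end{equation}
until time $T$ or until the iterates leave $U$. A \emph{stretch} is a sequence $w_s,\dots,w_t$ of consecutive iterates in $\cW$, with $s<t\le T$. Its \emph{duration} is $\tau=\eta(t-s)$. The method is deterministic if $g$ does not depend on $z$. In that case all statements below hold surely and for all $T$.

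\begin{theorem}[Descent lemma]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. There is a constant $C$, depending only on the model class, such that with probability at least $1-p$ every stretch satisfies
\begin{equation}\label{eq:main}
\cL(w_t)+\frac{\max_{s\le i\le t}\|w_i-w_s\|^2}{C\eta(t-s)}\le\cL(w_s)+C\nu .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is invariant under translating and dilating $w$, with $g$ and $\eta$ rescaled accordingly. In Sections~\ref{sec:fields}--\ref{sec:motion} and in all proofs, we therefore take $U=B_{1/2}(0)$.

\subsection{Aiming fields}\label{sec:fields}
For $c\in\R$ and $D>0$, define the slab $\Sigma(c,D)\triangleq\{w\in U:|\cL(w)-c|\le D\}$. An \emph{aiming field of rate $\sigma$ on $\Sigma(c,D)$} is a $1$-Lipschitz map $Y\colon\R^d\to B_1(0)$ such that
\begin{equation}\label{eq:field}
|\langle v,Y(w)\rangle-\sigma|\le D\qquad\forall w\in\Sigma(c,D),\ v\in\partial\cL(w).
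\end{equation}
When $\sigma$ is much larger than $D$, the field $Y$ plays the role of $w-\proj_S(w)$ in \eqref{eq:aim}. Fields of rate zero describe the directions in which SGD moves slowly.

Let $K(a,c,D)$ be the set of pairs $(Y(a),\sigma)$ arising from such fields. It need not be definable, so we compare it with a set that is. Let $K^\#(a,c,D)$ consist of the pairs $(u,\sigma)$ with the following property: for each $F\subset\Sigma(c,D)$ with at most $2^d$ points, some $1$-Lipschitz map $Y\colon F\cup\{a\}\to B_1(0)$ has $Y(a)=u$ and satisfies \eqref{eq:field} on its domain. Both sets are closed, convex and symmetric. Rescaling a field gives
\begin{equation}\label{eq:scale}
\tfrac{D'}{D}\,K(a,c,D)\subset K(a,c',D')\qquad\text{whenever}\quad|c'-c|+D'\le D,
\end{equation}
and the same holds for $K^\#$.

\begin{lemma}[Finite tests suffice]\label{lem:finite}
There is $\gamma\ge1$, depending only on $d$, such that $K\subset K^\#\subset\gamma K$.
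\end{lemma}

The next lemma supplies all of our fields. It says that the velocity of any definable curve extends to an aiming field. The curve need not be related to the loss.

\begin{lemma}[Existence of aiming fields]\label{lem:lift}
Consider a definable family whose members consist of a triple from the model class, a number $D>0$, and a curve $(a,c)\colon(0,1)\to\R^d\times\R$ with $\diam a\le1$. There is $\kappa>0$ such that each member has an interval of length $\kappa$ on which
$$\kappa\,(a'(\alpha),c'(\alpha))\in K(a(\alpha),c(\alpha),D)\qquad\text{and}\qquad\kappa\|a'(\alpha)\|\le\diam a .$$
\end{lemma}

\subsection{SGD inside a slab}\label{sec:motion}
The argument in \cite{aim} works because $w-\proj_S(w)$ is a gradient, so its inner products with the steps telescope. An aiming field is in general not a gradient, and the iterates could circulate around it. The next result shows that the inner products still telescope, up to an error proportional to the height of the slab.

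\begin{proposition}[Motion in a slab]\label{prop:motion}
There is $C_0\ge1$, depending only on the model class, such that the following holds with probability at least $1-p$. For every stretch $w_s,\dots,w_t$ and every $D\ge\nu$ for which the stretch lies in $\Sigma(\cL(w_s),D/2)$, we have
\begin{align}
\max_{s\le i\le t}\|w_i-w_s\|^2&\le C_0D\tau,\label{eq:W1}\\
|\langle u,w_t-w_s\rangle+\sigma\tau|&\le C_0D\tau+C_0\|u\|\sqrt{\nu\tau}\qquad\forall(u,\sigma)\in K(w_s,\cL(w_s),D),\label{eq:W2}\\
\Big\|w_t-w_s+\eta\sum_{i=s}^{t-1}\bar g(w_i)\Big\|&\le C_0\sqrt{\nu\tau}.\label{eq:W3}
\end{align}
\end{proposition}

This is our only probabilistic statement. All other results about the iterates hold in its event, beginning with the following one.

\begin{lemma}[No lingering]\label{lem:linger}
There are $M,C\ge1$, depending only on the model class, with the following property. Let $D\ge2\nu$, and let $Y$ be an aiming field of rate at least $MD$ on $\Sigma(c,D)$. Then any stretch in $\Sigma(c,D/8)$ satisfies $D\tau\le C\|Y(b)\|^2$ for each of its iterates $b$.
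\end{lemma}

Thus the iterates must leave such a slab. The proof of Theorem~\ref{thm:main} shows that they cannot keep leaving through the top. We rescale a sequence of hypothetical ascents at a suitable time scale. In the limit, uncountably many record highs lie on one smooth manifold, and \eqref{eq:W2} forces the loss to decrease along it.

\subsection{Rates of convergence}
In this subsection we take $\cW=U$, and the conclusions concern runs with $w_0,\dots,w_T\in U$. By Theorem~\ref{thm:main} and induction, the latter is automatic if $\eta G\le1$, $C\nu\le1$, and $U$ contains the unit neighborhood of $\{\cL\le\cL(w_0)+1\}$.

A point $w$ is \emph{$(\delta,\varepsilon)$-stationary} if the convex hull of $\partial\cL(U\cap B_\delta(w))$ contains a vector of norm at most $\varepsilon$. Set $\Delta\triangleq\cL(w_0)-\min_U\cL$.

\begin{corollary}[Stationarity]\label{cor:gold}
There is $C$, depending only on the model class, such that if $\nu\le\delta\varepsilon/C$, then with probability at least $1-p$ all but $C(\Delta+\delta\varepsilon)/(\eta\varepsilon^2)$ iterates are $(\delta,\varepsilon)$-stationary. For the stepsize $\eta=\delta\varepsilon/(CG^2\Lambda)$, this number is
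$$C^2\cdot\frac{(\Delta+\delta\varepsilon)\,G^2\Lambda}{\delta\varepsilon^3}.$$
\end{corollary}

Next, let $\cV\triangleq\{\cL(w):w\in U,\ 0\in\partial\cL(w)\}$, and suppose that this set is nonempty.

\begin{theorem}[The convex rate in function value]\label{thm:value}
The set $\cV$ is finite. There are $C>0$ and $\mu\in(0,1)$, depending on $(U,\cL,\partial\cL)$ and $G$, such that the following holds with probability at least $1-p$. For every $\varepsilon\ge C\nu$, at most $C/(\eta\varepsilon^{1-\mu})$ iterates satisfy $\dist(\cL(w_t),\cV)\ge\varepsilon$. Moreover,
$$\frac1T\sum_{t<T}\dist(\cL(w_t),\cV)\le C\left(\frac1{\eta T}+\nu\right).$$
\end{theorem}

The choice $\eta=1/\sqrt{\Lambda T}$ gives the rate $O(1/\sqrt T)$ for the deterministic method and $O(\log(eT/p)/\sqrt T)$ for SGD. Apart from $\Lambda$, both terms in the bound are already necessary for $\cL(w)=|w|$.

\section{Consequences for neural networks and interpolation.}\label{sec:nn}
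Fix a network architecture $f(w;x)$ built from affine maps, ReLU units and max-pooling, together with a sample size $n$. Consider the loss
$$\cL(w)=\frac1{2n}\sum_{i=1}^n(f(w;x_i)-y_i)^2 .$$
For each sample, apply the formal chain rule with all possible Clarke subgradients of the units, and take the convex hull of the results. The average $\partial\cL$ of these sets is a conservative field \cite{bp}, and it contains the mean output of backpropagation. Both $\cL$ and $\partial\cL$ are semialgebraic jointly in the weights and the data. All data sets and all balls therefore form a single model class. Hence \emph{the constants in Theorem~\ref{thm:main} and Corollary~\ref{cor:gold} depend only on the architecture and on $n$}. Softmax, cross-entropy and analytic activations are covered as well, once the data and the weights are confined to fixed bounded sets.

Under interpolation the sampled gradients shrink with the loss, and the noise level shrinks with them. Suppose that $\cL\ge0$ vanishes somewhere in $U$ and that
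\begin{equation}\label{eq:interp}
\|g(w,z)\|^2\le2\beta\cL(w)\qquad\forall w\in U\text{ and all }z.
\end{equation}
For the network above, one may take $\beta$ to be $n$ times the largest squared norm of a backpropagated gradient of $f(\cdot;x_i)$ on $U$.

\begin{corollary}[Boundedly many plateaus]\label{cor:interp}
Suppose that items 1--3 of Assumption~\ref{ass} hold, along with the interpolation conditions above. There is $C$, depending only on the model class, and for each member there is a set $\mathcal J$ of at most $C$ integers, with the following property. Let $\eta\le1/(C\beta\Lambda)$ and fix an integer $j$. With probability at least $1-p$, the iterates generated in $U$ satisfy:
\begin{enumerate}
\item once the loss is at most $2^j$, it never again exceeds $2^{j+1}$;
\item if $j\notin\mathcal J$, at most $C(\diam U)^2/(\eta2^j)$ iterates have loss in $[2^{j-1},2^j]$.
\end{enumerate}
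\end{corollary}

Thus SGD passes through every dyadic range of loss values as quickly as convex theory predicts, apart from a bounded number of ranges. Some exceptions are unavoidable, since the loss may have spurious local minima. No lower bound on the width or on the Neural Tangent Kernel is needed.

\section{Conclusion}
Tameness alone provides enough aiming to make SGD a descent method up to its noise level. This gives rates with universal exponents for losses that have no usable curvature bound. The main remaining question is the size of the constant in Theorem~\ref{thm:main}. Our proof obtains it by compactness and does not show how it grows with the number of parameters.

\begin{thebibliography}{99}\small
\bibitem{bhs} P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. \emph{Set-Valued Var. Anal.} 30, 2022.
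\bibitem{bp} J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 2021.
\bibitem{cs} E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{cmo} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{dd} D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{vdm} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{fs} C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
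\bibitem{goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13, 1977.
\bibitem{jklsz} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. \emph{COLT}, 2023.
\bibitem{jl} C. Josz, L. Lai. Global stability of first-order methods for coercive tame functions. \emph{Math. Program.} 207, 2024.
\bibitem{kkm} B. Kirchheim, E. Kopeck\'a, S. M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.} 350, 2009.
\bibitem{ls} L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv preprint, 2025.
\bibitem{li} J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
\bibitem{aim} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
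\bibitem{ms} D. Marker, C. Steinhorn. Definable types in o-minimal theories. \emph{J. Symbolic Logic} 59, 1994.
\bibitem{most} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{nv} N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.
\bibitem{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\bibitem{zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Missing proofs}
The letter $C$ denotes a constant that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:finite}}
The first inclusion is immediate. Let $(u,\sigma)\in K^\#(a,c,D)$. Assign to $a$ the set $\{u\}$, and to each other point of $\Sigma(c,D)$ the compact convex set of vectors in $B_1(0)$ allowed by \eqref{eq:field}. Theorem~\ref{thm:fs} gives a $\gamma$-Lipschitz selection. Divide it by $\gamma$, extend it to $\R^d$ by Kirszbraun's theorem, and project its values onto $B_1(0)$. The result is an aiming field of rate $\sigma/\gamma$ with value $u/\gamma$ at $a$. \qed

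\subsection{Proof of Lemma~\ref{lem:lift}}
Add a number $\kappa'>0$ to the parameters of the family. Call $\alpha$ \emph{bad} if the curve is differentiable there and $\kappa'(a',c')\notin K^\#(a,c,D)$. For each bad $\alpha$, choose definably a set $F$ witnessing this failure. List its points as $y_1(\alpha),\dots,y_{2^d}(\alpha)$, padding the list with copies of $a(\alpha)$. For all other $\alpha$ set $y_j(\alpha)=a(\alpha)$, and put $y_0=a$.

Apply Lemma~\ref{lem:log} to the following functions of $\alpha$:
\begin{itemize}
\item the coordinates of $y_j-y_l$ and of $a-a(1/2)$;
\item the coordinates of $y_j$ and the difference $\cL(y_j)-c$, all set to zero where $y_j\notin\Sigma(c,D)$.
\end{itemize}
We obtain a constant $A$, \emph{independent of $\kappa'$}, and for each member an interval of length $1/A$. At all but finitely many points of this interval,
$$\|y_j'-y_l'\|\le A\|y_j-y_l\|,\qquad\|a'\|\le A\diam a,\qquad\|y_j'\|\le A.$$
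By the chain rule, we also have
$$|\langle v,y_j'\rangle-c'|=|(\cL(y_j)-c)'|\le AD\qquad\text{if }y_j\in\Sigma(c,D)\text{ and }v\in\partial\cL(y_j).$$
Take $\kappa'=1/A$. At each such $\alpha$, the map $y_j\mapsto\kappa'y_j'$ is well defined and passes the test on the set $\{y_j\}$ with rate $\kappa'c'$. So $\alpha$ is not bad. The excluded points are uniformly bounded in number, and hence a subinterval whose length is bounded below contains none of them. Lemma~\ref{lem:finite} now gives the result for a sufficiently small $\kappa\le\kappa'/\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:motion}}
Given a slab $\Sigma(c,D)$, let $E(w)\triangleq\{u:(u,0)\in K(w,c,D)\}$. These sets are compact, convex and symmetric, and $w\mapsto E(w)$ is $1$-Lipschitz in the Hausdorff distance. We first show that a path cannot travel in any direction without meeting a large element of $E$ pointing that way.

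\begin{lemma}\label{lem:wall}
There is $\kappa_1\in(0,1]$, depending only on the model class, with the following property. For every slab, point $a\in U$, radius $r>0$ and unit vector $e$, there is $\alpha\in(0,1)$ such that each $y\in U\cap B_{3r}(a)$ with $\langle e,y-a\rangle=\alpha r/4$ admits $u\in E(y)$ satisfying $\|u\|\le r$ and $\langle u,e\rangle\ge\kappa_1r$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:finite}, it suffices to prove the statement with $K^\#$ in place of $K$. The parameters, including $\kappa_1$, for which it fails then form a definable set. For these parameters choose definably a counterexample $y(\alpha)$ for each $\alpha$. Apply Lemma~\ref{lem:lift} to the curves $\alpha\mapsto(y(\alpha),c)$. At some $\alpha$, the vector $u=\kappa y'/6$ lies in $E(y)$ and satisfies $\|u\|\le r$ and $\langle u,e\rangle=\kappa r/24$. Since $\kappa$ does not depend on $\kappa_1$, failure is impossible for $\kappa_1\le\kappa/24$.
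\end{proof}

\paragraph{Step 1: concentration.}
One step within $\cW$ has length at most $h\triangleq\eta G$ and changes the loss by at most $\nu$. By \eqref{eq:scale}, it therefore suffices to treat $D=2^j\nu$ with $0\le j\le\lceil\log_2T\rceil$, and stretches contained in $\Sigma(\cL(w_s),D)$.

Fix such a $D$ and times $s\le i_0<i_1\le T$, and put $c=\cL(w_s)$. By John's theorem, $K(w_{i_0},c,D)$ lies between a possibly degenerate ellipsoid and its dilation by $\sqrt{d+1}$. Choose conjugate semi-diameters $(u_l,\sigma_l)$ of this ellipsoid that diagonalize the quadratic form $\|u\|^2$. The $u_l$ are then orthogonal, so every element of $K(w_{i_0},c,D)$ can be written as
\begin{equation}\label{eq:basis}
(u,\sigma)=\sum_l\lambda_l(u_l,\sigma_l),\qquad\text{with}\quad\sum_l|\lambda_l|\le d+1\quad\text{and}\quad\sum_l|\lambda_l|\|u_l\|\le\sqrt{d+1}\,\|u\|.
\end{equation}
Choose aiming fields $Y_l$ realizing $(u_l,\sigma_l)$. These choices depend only on the history up to time $i_0$, which takes finitely many values.

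Set $\xi_i=\eta(g(w_i,z_i)-\bar g(w_i))$, and let $r=2^{j'}h$ with $0\le j'\le\lceil\log_2T\rceil$. The number of choices of $D,s,i_0,i_1,l,r$ is polynomial in $T$. Azuma's inequality and a union bound show that, with probability at least $1-p$, all of them satisfy
\begin{equation}\label{eq:azuma}
\Big|\sum_{i=i_0}^{i_1-1}\langle Y_l(w_i),\xi_i\rangle\,1_{\{w_i\in\cW\cap B_r(w_{i_0})\}}\Big|\le(\|u_l\|+r)\sqrt{q\,(i_1-i_0)},
\end{equation}
where $q=Ch^2\log(eT/p)$. In the deterministic case we take $q=0$. In both cases,
\begin{equation}\label{eq:q}
h^2+q(1+\log_2T)\le C\nu\eta.
\end{equation}
Including the coordinates of $\sum_i\xi_i1_{\{w_i\in\cW\}}$ in the union bound gives \eqref{eq:W3}. The rest of the proof is deterministic.

\paragraph{Step 2: a tree of time intervals.}
Fix the stretch and let $r_0$ be its diameter. Suppose for now that $r_0\ge h$. For each $m\ge0$ with $2^{-m}r_0\ge h$, we partition the steps of the stretch into intervals $I$, called the nodes of generation $m$. The iterates of a node $I$ will have diameter between $r_I\triangleq2^{-m}r_0$ and $3r_I$.

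The root is $[s,t]$. To form the children of $I$, repeatedly cut off the shortest initial piece of diameter at least $r_I/2$, and merge the remainder into the last piece. There are at most $1+\log_2T$ generations. Write $a_I$ for the first iterate of $I$ and $|I|$ for its number of steps. Let $A(I)$ be the sum of $r_J^2$ over $I$ and all its descendants $J$.

Let $I$ start at time $i_0$, let $i_1\in I$, and let $Y$ be $1$-Lipschitz. Then
\begin{equation}\label{eq:sew}
\Big|\sum_{i=i_0}^{i_1-1}\langle Y(w_i)-Y(a_I),w_{i+1}-w_i\rangle\Big|\le18A(I)+6h^2|I|.
\end{equation}
To see this, telescope $Y(w_i)-Y(a_I)$ along the nodes containing step $i$. A node $J$ with parent $J'$ contributes the inner product of $Y(a_J)-Y(a_{J'})$ with a displacement inside $J$, which is at most $6r_J\cdot3r_J$. Nodes of the last generation have diameter at most $6h$, and this gives the second term.

Apply \eqref{eq:sew} to each $Y_l$ and substitute $w_{i+1}-w_i=-\eta\bar g(w_i)-\xi_i$. Using \eqref{eq:field}, \eqref{eq:azuma}, \eqref{eq:basis} and $h^2\le D\eta$, we obtain for all $(u,\sigma)\in K(a_I,c,D)$ that
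\begin{equation}\label{eq:star}
|\langle u,w_{i_1}-a_I\rangle+\sigma\eta(i_1-i_0)|\le C_1\big(D\eta|I|+A(I)\big)+C_1(\|u\|+r_I)\sqrt{q|I|}.
\end{equation}
Here $C_1$ depends only on $d$. We claim that
\begin{equation}\label{eq:claim}
A([s,t])\le CD\tau .
\end{equation}
Since $r_0^2\le A([s,t])$, the claim gives \eqref{eq:W1}, and then \eqref{eq:star} at the root gives \eqref{eq:W2}. If instead $r_0<h$, then $r_0^2\le h^2\le D\tau$, and \eqref{eq:star} holds for $I=[s,t]$ with $A(I)=0$ and $r_I=h$. So only \eqref{eq:claim} remains.

\paragraph{Step 3: induction on the number of slow directions.}
For $1\le k\le d$, let $\rho_k(w)$ be the least $\rho$ such that $E(w)$ lies within distance $\rho$ of a subspace of dimension $k-1$. These functions are $1$-Lipschitz. By John's theorem, there is a $k$-dimensional subspace $V_k(w)$ whose ball of radius $\rho_k(w)/\sqrt d$ lies in $E(w)$. Set $\rho_0=\infty$, $\rho_{d+1}=0$ and $V_0=\{0\}$.

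We will choose a small constant $\vartheta$, then a large integer $m_0$, and then a large constant $N_0$. Define
$$\cT_k\triangleq\{I:\ r_I\le\vartheta\rho_k(w_i)\text{ for all }i\in I\},\qquad A_k\triangleq\sum_{I\in\cT_k}r_I^2 .$$
Each $\cT_k$ is closed under taking descendants. Moreover, $A_0=A([s,t])$ and $A_{d+1}=0$.

Call $I$ \emph{negligible} if $r_I\le N_0h$ or $r_I\le N_0\sqrt{q|I|}$. The first alternative occurs in boundedly many generations, and the numbers $|I|$ sum to $t-s$ in each generation. By \eqref{eq:q}, the sum of $r_I^2$ over negligible nodes is at most $C\nu\tau$.

Let $I\in\cT_k$ be non-negligible, and write $a=a_I$ and $r=r_I$. Choose $i_1\in I$ with $\|w_{i_1}-a\|\ge r/2$. There are two cases.

\smallskip\emph{Case 1: the projection of $w_{i_1}-a$ onto $V_k(a)$ has norm at least $r/4$.}
Let $u\in E(a)$ point along this projection, with $\|u\|=\rho_k(a)/\sqrt d$. For small $\vartheta$ we have $\|u\|\ge r$. Apply \eqref{eq:star} with $\sigma=0$. Its left side is at least $\|u\|r/4$, and its last term is at most $\|u\|r/8$ if $N_0\ge16C_1$. Hence
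$$r_I^2\le8C_1\sqrt d\cdot\frac{r_I}{\rho_k(a_I)}\big(D\eta|I|+A(I)\big).$$
For $\vartheta\le1/3$, every $i\in I$ satisfies $\rho_k(w_i)\le2\rho_k(a_I)$. The radii form a geometric sequence, so the ratios $r_I/\rho_k(a_I)$ sum to at most $4\vartheta$ over the nodes of $\cT_k$ that contain any given step. Exchanging the order of summation shows that Case 1 contributes at most $32C_1\sqrt d\,\vartheta\,(D\tau+A_k)$ to $A_k$. For small $\vartheta$, this is at most $(D\tau+A_k)/2$.

\smallskip\emph{Case 2: some unit vector $e\perp V_k(a)$ satisfies $\langle e,w_{i_1}-a\rangle\ge r/4$.}
The polygonal path through the iterates of $I$ meets the hyperplane of Lemma~\ref{lem:wall} at some point $y$. Let $u\in E(y)$ be the vector provided there. We claim that $\rho_{k+1}(y)\ge\kappa_1r/4$.

Otherwise, $E(y)$ lies within $\kappa_1r/4$ of a $k$-dimensional subspace. Choose a unit vector $n=n_1+n_2e$ orthogonal to that subspace, with $n_1\in V_k(a)$ and $n_2\ge0$. The functional $\langle\cdot,n\rangle$ is at most $\kappa_1r/4$ on $E(y)$, and hence at most $4r$ on $E(a)$. This forces $\|n_1\|\le4r\sqrt d/\rho_k(a)\le4\sqrt d\,\vartheta$. If $16\sqrt d\,\vartheta\le\kappa_1$, we reach the contradiction
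$$\langle u,n\rangle\ge\kappa_1r-2r\|n_1\|\ge\kappa_1r/2 .$$

Now take $2^{m_0}\kappa_1/4\ge3+1/\vartheta$ and $N_0\ge2^{m_0}$. The node $I$ has a descendant $J$, exactly $m_0$ generations below it, containing the step on which $y$ lies. At the iterates of $J$ we have $\rho_{k+1}\ge\kappa_1r/4-3r_J\ge r_J/\vartheta$, so $J\in\cT_{k+1}$. The map $I\mapsto J$ is injective. Hence Case 2 contributes at most $4^{m_0}A_{k+1}$.

\smallskip
Altogether, $A_k\le\frac12(D\tau+A_k)+4^{m_0}A_{k+1}+C\nu\tau$. Downward induction on $k$ proves \eqref{eq:claim}. \qed

\subsection{Proof of Lemma~\ref{lem:linger}}
Let $a$ be the first iterate of the stretch. Then $Y/2$ is an aiming field on $\Sigma(\cL(a),D/2)$, and the stretch lies in $\Sigma(\cL(a),D/4)$. By \eqref{eq:W1}, its iterates are within $\sqrt{C_0D\tau}$ of $a$. In particular, $\|Y(a)\|\le\|Y(b)\|+\sqrt{C_0D\tau}$. Now \eqref{eq:W2} gives
$$MD\tau\le CD\tau+C\|Y(b)\|\sqrt{D\tau},$$
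with $C$ independent of $M$. Take $M=2C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
It suffices to find $C_2\ge1$ such that, in the event of Proposition~\ref{prop:motion}, every stretch satisfies
\begin{equation}\label{eq:mono}
\cL(w_t)\le\cL(w_s)+C_2\nu .
\end{equation}
Indeed, apply \eqref{eq:mono} on $[s,i]$ and on $[i,t]$. This shows that the stretch lies in $\Sigma(\cL(w_s),D/2)$ for $D=2(\cL(w_s)-\cL(w_t)+2C_2\nu)\ge\nu$. Then \eqref{eq:W1} gives \eqref{eq:main}.

Suppose that no such $C_2$ exists. For each $n\in\mathbb N$, there is then a member of the class, a run obeying Proposition~\ref{prop:motion}, and a stretch of that run over which the loss rises by $H\ge n\nu$. Passing to a substretch, we may assume that the loss is smallest at its first iterate and largest at its last.

We suppress the index $n$ and fix a nonprincipal ultrafilter on $\mathbb N$. All limits in $n$ are taken along it, and ``for most $n$'' means for a set of $n$ belonging to it. We write $x\lesssim y$ if $\lim x/y<\infty$, and $x\ll y$ if $\lim x/y=0$. The numbers $\alpha$ and $\delta$ below never depend on $n$.

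A \emph{climb} is a choice, for most $n$, of a substretch on which the loss is smallest at the first iterate and largest at the last, with a difference, called its \emph{height}, that is $\gtrsim H$. Its \emph{scale} is $R(\Gamma)\triangleq\sqrt{H\tau}$, where $\tau$ is its duration. By \eqref{eq:W1}, we have $\diam\Gamma\lesssim R(\Gamma)$. One step changes the loss by at most $\nu\ll H$. Therefore, for any subinterval of length $\gtrsim H$ of its range of values, a climb contains another climb with values in that subinterval.

\paragraph{Step 1: a climb with a single scale.}
We claim that some climb $\Gamma$ satisfies $R(\Gamma)\lesssim1$ and contains no climb of scale $\ll R(\Gamma)$. Define
$$\lambda(b,\delta)\triangleq\min\{\|u\|:(u,\gamma M\delta H)\in K^\#(b,\cL(b),\delta H)\},$$
with $\lambda=2$ if no such $u$ exists. By \eqref{eq:scale}, this is nondecreasing in $\delta$. We first show that each climb $\Gamma$ contains a climb $\Gamma'$ such that, for some $\delta\in(0,1)$,
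\begin{equation}\label{eq:sandwich}
R(\Gamma')\lesssim\lambda(b,\delta)\lesssim\min\{1,R(\Gamma)\}\qquad\text{uniformly over }b\in\Gamma'.
\end{equation}
Let $a$ be the first iterate of $\Gamma$ and let $H'$ be its height. Apply Lemma~\ref{lem:lift} to the curve $\alpha\mapsto(a,\cL(a)+\alpha H')$ with $D=2\delta H$. Since $\kappa$ is independent of $D$, we may choose $\delta$ so that $2\gamma M\delta H\le\kappa H'$. Let $c$ be the level at the midpoint of the resulting interval. We obtain an aiming field $Y$ of rate $2\gamma M\delta H$ on $\Sigma(c,2\delta H)$ with $Y(a)=0$.

Choose a climb $\Gamma'\subset\Gamma$ inside $\Sigma(c,\delta H/16)$. For $b\in\Gamma'$, the field $Y/2$ shows that $\lambda(b,\delta)\le\min\{1,\|b-a\|\}$, which gives the upper bound in \eqref{eq:sandwich}. Since $\Gamma'\subset\Sigma(\cL(b),\delta H/8)$, Lemmas~\ref{lem:finite} and \ref{lem:linger} give the lower bound.

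Suppose that the claim fails. We can then build nested climbs $\Gamma_0\supset\Gamma_0'\supset\Gamma_1\supset\Gamma_1'\supset\cdots$ with $R(\Gamma_{i+1})\ll R(\Gamma_i')$, along with numbers $\delta_i$ as in \eqref{eq:sandwich}. For any $N$ and any $b\in\Gamma_N'$, we get
\begin{equation}\label{eq:jumps}
0<\lambda(b,\delta_{i+1})\ll\lambda(b,\delta_i)\qquad\text{for }0\le i<N.
\end{equation}
In particular, $\delta_0>\dots>\delta_N$. The functions $\phi=\lambda(b,\cdot)$ belong to one definable family. For $A>0$, consider the set of points where $\phi$ is not locally $C^1$ or where $|\phi'|>A\phi$. It has at most $N_1$ components, with $N_1$ independent of $A$, $N$ and $n$. Each component has length at most $C/A$, by Lemma~\ref{lem:log} applied to affine reparametrizations of $\phi$.

Take $N>2N_1$, and then fix $A$ so that $C/A<\min_i(\delta_i-\delta_{i+1})$. Each component meets at most two of the intervals $[\delta_{i+1},\delta_i]$. Hence some interval meets none, and we may take it to be the same for most $n$. On it, $\phi$ varies by a factor of at most $e^A$. This contradicts \eqref{eq:jumps} and proves the claim.

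\paragraph{Step 2: the limiting record highs.}
Fix such a climb. From now on, let $H$ denote its height, $\tau$ its duration and $a$ its first iterate. Set $c=\cL(a)$ and $R=\sqrt{H\tau}\lesssim1$. For $\alpha\in(0,1)$, let $b(\alpha)$ be the first iterate with loss at least $c+\alpha H$, reached after duration $\tau(\alpha)$. Define
$$x(\alpha)\triangleq\lim\frac{b(\alpha)-a}R\in\R^d,\qquad\theta(\alpha)\triangleq\lim\frac{\tau(\alpha)}\tau\in[0,1].$$
For $\alpha<\tilde\alpha$, write $\Delta\alpha$, $\Delta x$ and $\Delta\theta$ for the increments from $\alpha$ to $\tilde\alpha$.

For $\delta\in(0,1)$, the shortest substretch rising by at least $\delta H$ contains a climb. By Step 1, its duration is at least $\omega(\delta)\tau$ for most $n$, for some real $\omega(\delta)>0$. Hence $\theta$ is strictly increasing. Moreover, since $b(\tilde\alpha)$ is a record high,
\begin{equation}\label{eq:osc}
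\Delta\theta<\omega(\delta)\quad\Longrightarrow\quad\text{the loss oscillates by at most $\delta H$ between $b(\alpha)$ and $b(\tilde\alpha)$}.
\end{equation}
In that case \eqref{eq:W1} gives $\|\Delta x\|^2\le2C_0\delta\,\Delta\theta$. Therefore
\begin{equation}\label{eq:small}
\|\Delta x\|^2=o(\Delta\theta)\qquad\text{as }\Delta\theta\to0.
\end{equation}

Let $\cA$ be the set of $(\alpha,x,u)\in(0,1)\times\R^d\times\R^d$ for which some real $\delta\in(0,1)$ satisfies
$$2\gamma C_0\delta\,(Ru,H)\in K^\#(a+Rx,\ c+\alpha H,\ \delta H)\qquad\text{for most }n.$$
By Theorem~\ref{thm:ms}, this set is definable. By \eqref{eq:scale}, an admissible $\delta$ can always be decreased, so $\cA$ is convex in $u$. It has two further properties.

\smallskip\emph{(i) For any definable $C^1$ curve $y$ on an open interval $J\subset(0,1)$, some $\alpha\in J$ satisfies $(\alpha,y(\alpha),y'(\alpha))\in\cA$.}

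Shrink $J$ so that $R\diam y\le1$ for most $n$. Apply Lemma~\ref{lem:lift} to the curves $\alpha\mapsto(a+Ry(\alpha),c+\alpha H)$, reparametrized affinely, with $D=\delta H$ and $2\gamma C_0\delta\le\kappa|J|$. The required inclusion then holds on a subinterval of length $\kappa|J|$, which may depend on $n$. This subinterval contains a point of a fixed finite grid, and the point may be taken to be the same for most $n$.

\smallskip\emph{(ii) If $(\alpha,x(\alpha),u)\in\cA$, then $\langle u,\Delta x\rangle\le-\Delta\theta/2$ whenever $\Delta\theta$ is sufficiently small.}

We have $\|b(\alpha)-a-Rx(\alpha)\|\ll R$ and $|\cL(b(\alpha))-c-\alpha H|\le\nu\ll H$. Lemma~\ref{lem:finite} and halving the field give an aiming field of rate $C_0\delta H$ on $\Sigma(\cL(b(\alpha)),\delta H/2)$. Its value at $b(\alpha)$ is $C_0\delta Ru+o(R)$. If $\Delta\theta<\omega(\delta/4)$, then \eqref{eq:osc} allows us to use \eqref{eq:W2} with $D=\delta H/2$. Dividing by $R^2=H\tau$ and taking the limit gives $|\langle u,\Delta x\rangle+\Delta\theta|\le\Delta\theta/2$.

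\paragraph{Step 3: the contradiction.}
Call the points $(\alpha,x(\alpha))$ \emph{records}. Among definable subsets of $(0,1)\times\R^d$ containing uncountably many records, choose one, $Z$, of least dimension $k$. By cell decomposition, we may assume that $Z$ is a $C^2$ cell. It is then the image of a definable $C^2$ embedding $(\alpha,\pi)\mapsto(\alpha,\psi(\alpha,\pi))$ of an open set $O\subset\R\times\R^{k-1}$.

For $v\in\mathbb Z^{k-1}$, consider the definable set of points of $O$ at which
$$(\alpha,\ \psi,\ \partial_\alpha\psi+\partial_\pi\psi\cdot v)\notin\cA .$$
By (i), it contains no segment with direction $(1,v)$. So its dimension is less than $k$, and its image contains only countably many records. Discard these records for all $v$. By convexity, each remaining record in $Z$ satisfies
\begin{equation}\label{eq:tangent}
(\alpha,x(\alpha),u)\in\cA\qquad\text{whenever $(1,u)$ is tangent to $Z$ at that record}.
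\end{equation}

The monotone function $\theta$ has countably many discontinuities, and any set of reals has countably many points that are isolated from the right. We can thus fix $\alpha$ satisfying \eqref{eq:tangent}, together with records in $Z$ at levels $\tilde\alpha\downarrow\alpha$ for which $\Delta\theta\to0$.

If $(1,0)$ were tangent to $Z$ at $(\alpha,x(\alpha))$, then (ii) would give $\Delta\theta\le0$, which is false. So the tangent space has the form $\{(\langle\zeta,u\rangle,u):u\in V\}$ for a subspace $V\subset\R^d$ and a nonzero $\zeta\in V$. Since $Z$ is a $C^2$ submanifold,
$$\Delta\alpha=\langle\zeta,\Delta x\rangle+O\big(\|\Delta x\|^2+(\Delta\alpha)^2\big).$$
Apply (ii) with $u=\zeta/\|\zeta\|^2$, and use \eqref{eq:small}. We obtain
$$(1-o(1))\,\Delta\alpha\le-\tfrac12\|\zeta\|^2\Delta\theta+o(\Delta\theta).$$
For $\tilde\alpha$ close to $\alpha$, the left side is positive and the right side is negative. This contradiction proves \eqref{eq:mono}. \qed

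\subsection{Proof of Corollary~\ref{cor:gold}}
If $\varepsilon\ge G$, every point is stationary. Otherwise, $\nu\le\delta\varepsilon$ implies $\eta\le\delta/\varepsilon$. Split the run into blocks of $m=\lceil\delta/(\eta\varepsilon)\rceil$ steps and a shorter remainder. Each block has duration $\tau\in[\delta/\varepsilon,2\delta/\varepsilon]$.

Call a block \emph{calm} if it stays within $\delta/2$ of its first iterate. By \eqref{eq:W3}, the average of $\bar g(w_i)$ over a calm block has norm at most $\varepsilon/2+C_0\sqrt{\nu\varepsilon/\delta}\le\varepsilon$. Hence all iterates of a calm block are $(\delta,\varepsilon)$-stationary.

Let $C_3$ be the constant in Theorem~\ref{thm:main}. Every other block lowers the loss by at least $\delta\varepsilon/(8C_3)-C_3\nu$. The entire sequence of calm blocks preceding it raises the loss by at most $C_3\nu$. If $\nu\le\delta\varepsilon/(32C_3^2)$, there are therefore at most $16C_3\Delta/(\delta\varepsilon)$ blocks that are not calm. Counting their iterates and those of the remainder completes the proof. \qed

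\subsection{Proof of Theorem~\ref{thm:value}}
We need two lemmas. Their constants $C$ and $\xi$ depend only on the model class.

\begin{lemma}\label{lem:count}
Let $D\ge C\nu$. Suppose that each $b\in U$ admits an aiming field of rate $MD$ on $\Sigma(c,D)$ with $\|Y(b)\|\le\rho$. Then at most $1+C\rho^2/(\eta D)$ iterates of any stretch lie in $\Sigma(c,D/16)$.
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, all iterates between the first and last visits to $\Sigma(c,D/16)$ lie in $\Sigma(c,D/8)$. Apply Lemma~\ref{lem:linger}.
\end{proof}

For a level $c^*$, a choice of sign, and $\xi,\ell>0$, define
$$\lambda_\xi(a,\ell)\triangleq\min\{\|u\|:(u,\gamma M\xi\ell)\in K^\#(a,c^*\pm\ell,\xi\ell)\},$$
with the value $2$ if no such $u$ exists.

\begin{lemma}\label{lem:dyadic}
There is $\xi\in(0,1)$ such that, for every member of the class, every $c^*$ and either sign:
\begin{enumerate}
\item each interval $(\ell_0,2\ell_0)$ contains a point $\ell$ with $\lambda_\xi(0,\ell)=0$;
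\item for some $\mu\in(0,1)$ and all small $\ell>0$, we have $\sup_{a\in U}\lambda_\xi(a,\ell)\le\ell^{\mu/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_\xi\colon(0,\infty)\to U$ be any definable family of curves. Apply Lemma~\ref{lem:lift} to $\alpha\mapsto(a_\xi(\ell),c^*\pm\ell)$, where $\ell=\ell_0(1+\alpha)$, with $D=2\xi\ell_0$. The resulting $\kappa$ is independent of $\xi$ and $\ell_0$. By \eqref{eq:scale} and symmetry, some $\ell\in(\ell_0,2\ell_0)$ satisfies
$$\tfrac{\kappa\ell}2\,(\pm a_\xi'(\ell),1)\in K(a_\xi(\ell),c^*\pm\ell,\xi\ell).$$
For $\xi\le\kappa/(2\gamma M)$, this gives $\lambda_\xi(a_\xi(\ell),\ell)\le\ell\|a_\xi'(\ell)\|$.

Taking $a_\xi\equiv0$ proves the first claim. For the second, choose $a_\xi(\ell)$ definably so that it attains at least half of the supremum. Then $\ell\|a_\xi'(\ell)\|\to0$ as $\ell\downarrow0$, since otherwise an eventually monotone coordinate of $a_\xi$ would be unbounded. The supremum is thus a definable function of $\ell$ with lower limit zero, and so it tends to zero. Polynomial boundedness supplies $\mu$.
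\end{proof}

We now prove the theorem. If $\cV$ were infinite, it would contain an interval. Definable choice would give a curve with $\cL(y(\alpha))=\alpha$ and $0\in\partial\cL(y(\alpha))$ on that interval, contradicting the chain rule.

The function $\dist(\cL(\cdot),\cV)$ is bounded on $U$. By enlarging $C$, we may therefore assume that $\nu$, and hence $\eta$, is smaller than any prescribed constant. Choose $\ell_1\le1$ and $\mu$ so that part 2 of Lemma~\ref{lem:dyadic} holds for all $c^*\in\cV$, both signs and all $\ell\le\ell_1$.

For $\varepsilon\le\ell\le\ell_1$, the points with $\dist(\cL(w),\cV)\in[\ell/2,\ell]$ are covered by boundedly many slabs $\Sigma(c^*\pm\ell',\xi\ell'/16)$ with $\ell'\in[\ell/2,\ell]$. By Lemmas~\ref{lem:finite} and \ref{lem:count}, these contain at most $C\ell^{\mu-1}/\eta$ iterates. Summing over $\ell=\ell_1,\ell_1/2,\dots$ bounds the number of iterates at distance in $[\varepsilon,\ell_1]$ by $C\varepsilon^{\mu-1}/\eta$.

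Since $\partial\cL$ has a compact graph and convex values, there is $\delta_1>0$ such that no point with $\dist(\cL(w),\cV)\ge\ell_1$ is $(\delta_1,\delta_1)$-stationary. By Corollary~\ref{cor:gold}, there are at most $C/\eta$ such iterates. This proves the counting bound. Integrating it over $\varepsilon\ge C\nu$, up to the largest possible distance, gives
$$\sum_{t<T}\dist(\cL(w_t),\cV)\le C\nu T+C/\eta,$$
as required. \qed

\subsection{Proof of Corollary~\ref{cor:interp}}
By \eqref{eq:interp} and the chain rule along segments, $\sqrt{\cL}$ is $\sqrt{\beta/2}$-Lipschitz on $U$. Hence item 4 of Assumption~\ref{ass} holds with $\cW=\{w\in U:\cL(w)\le2^{j+2}\}$ and $G^2=8\beta2^j$. The noise level is then $\nu\le8\cdot2^j/C$.

One step changes $\sqrt\cL$ by at most $\eta\beta\sqrt\cL\le\sqrt\cL$. So if an iterate has loss at most $2^{j+1}$ and its successor is in $U$, that successor is in $\cW$. For large $C$, the first claim follows from \eqref{eq:mono} by induction.

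For the second claim, use Lemma~\ref{lem:dyadic} with $c^*=0$ and the positive sign. The set $\{\ell>0:\lambda_\xi(0,\ell)\ne0\}$ has boundedly many components, and none of them contains an interval $(\ell_0,2\ell_0)$. It therefore meets $[2^{j-1},2^j]$ for boundedly many $j$. Let $\mathcal J$ consist of these integers.

For $j\notin\mathcal J$ and $\ell\in[2^{j-1},2^j]$, Lemma~\ref{lem:finite} gives an aiming field of rate $M\xi\ell$ on $\Sigma(\ell,\xi\ell)$. By the first claim, all visits to this range of values occur within one stretch. Lemma~\ref{lem:count} with $\rho=1$, applied to boundedly many slabs, bounds their number by $C(1+1/(\eta2^j))$. Finally, $\cL\le\beta/2$ on $U=B_{1/2}(0)$, so $\eta2^j\le1$ whenever the range is attained. Undoing the normalization of $U$ gives the factor $(\diam U)^2$. \qed

\section{Auxiliary results on definable sets and selections}\label{sec:tools}
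We use the following standard facts \cite{vdm}.
\begin{itemize}
\item Sets described by first-order formulas in definable data are definable, and elements of nonempty definable sets can be chosen definably in the parameters.
\item Definable sets split into finitely many $C^2$ cells, and definable functions of one variable are piecewise $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
\item Polynomial boundedness means that each definable function of one variable is $O(x^k)$ as $x\to\infty$, for some $k$.
\end{itemize}
We also rely on two published theorems.

\begin{theorem}[Fefferman--Shvartsman {\cite[Theorem 1.1]{fs}}]\label{thm:fs}
Assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. Suppose that every subset with at most $2^d$ points admits a $1$-Lipschitz selection. Then the whole space admits a $\gamma$-Lipschitz selection, where $\gamma$ depends only on $d$.
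\end{theorem}

\begin{theorem}[Marker--Steinhorn \cite{ms}]\label{thm:ms}
If a set is definable with parameters in an elementary extension of an o-minimal structure on the real field, then its set of real points is definable in the original structure. In particular, if the sets $X_n\subset\R^m$ belong to one definable family and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{x\in\R^m:\{n:x\in X_n\}\in\mathcal U\}$ is definable.
\end{theorem}

Estimates like the following one are familiar in the construction of Lipschitz stratifications \cite{nv}. We include a proof.

\begin{lemma}[Logarithmic derivatives]\label{lem:log}
Let $\phi_1,\dots,\phi_m\colon(0,1)\to\R$ depend definably on a parameter. There is $A\ge1$ such that, for each value of the parameter, there is an open interval of length $1/A$ on which every $\phi_l$ is $C^1$ and satisfies $|\phi_l'|\le A|\phi_l|$.
\end{lemma}
\begin{proof}
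Given $A$ and a parameter, split $(0,1)$ into points and open intervals on which each $\phi_l$ is $C^1$ and the functions $\phi_l$, $\phi_l'$ and $|\phi_l'|-A|\phi_l|$ have constant signs. The number of intervals is at most some $N$, independent of $A$ and the parameter.

Suppose that the lemma fails, and choose a counterexample definably in $A\ge N$. On an interval of length at least $1/N$, some $\phi_l$ satisfies $|\phi_l'|>A|\phi_l|$, and in particular it does not vanish there. Along a sequence $A\to\infty$, the index $l$ is the same and the interval contains the same two points $\alpha,\tilde\alpha$ of the grid $\frac1{3N}\mathbb Z$. After passing to a subsequence and labeling these points suitably,
$$|\phi_l(\alpha)/\phi_l(\tilde\alpha)|\ge e^{A/(3N)}.$$
This ratio, set to zero where it is undefined, is a definable function of $A$. Its growth contradicts polynomial boundedness.
\end{proof}

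\end{document}
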